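\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\vone}{\boldsymbol 1}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Uniform estimates and singular perturbations of\\ Markov modulated fluid models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Markov modulated fluid models with $n$ phases, an irreducible generator and rates of both signs. By eliminating the phases one at a time, we construct a finite weighted graph. We prove that each first return probability equals the weight of a heaviest path in that graph, up to a factor which depends on $n$ only. The factor is not explicit, but it is the same for all transition rates, all fluid rates and all drifts. When the drift is negative, we estimate in the same way the masses at zero and, with constants in the exponents, the whole tail of the stationary distribution. For perturbations given by convergent Puiseux series in one parameter, singular or not, we also express the exact limit of the first return probabilities through a finite sequence of Markov modulated Brownian motions.

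\noindent\underline{Keywords}: Markov modulated fluid models; Singular perturbations; First return probabilities; Metastability.
\end{abstract}

\section{Introduction}

The parameters of a stochastic model often have very different sizes. Failures are rare, an environment changes slowly, and input and output nearly balance in some regimes. Derivatives say little about such a model, as a small change of a parameter may change the order of magnitude of a performance measure. For a finite Markov chain, the tree formulas of Freidlin and Wentzell \cite[Chapter 6]{FW} give these orders of magnitude for all values of the parameters at once. Our purpose is to obtain a result of the same scope for fluid models.

The study of Markov modulated fluid models goes back to Loynes \cite{Loynes}. Rogers \cite{Rogers}, Asmussen \cite{Asmussen} and Ramaswami \cite{Ram} reduced their stationary analysis to first passage probabilities. These solve a Riccati equation and are not rational functions of the parameters, so that tree formulas do not apply to them.

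The \emph{phase} $\varphi(t)$ is a Markov chain with generator $A$ on a set $\cS$ of $n$ states. Each phase $k$ has a rate $c_k$, and $C=\diag(c_k)$. We write
\[
Y(t)=Y(0)+\int_0^t c_{\varphi(u)}\,\dd u ,
\]
and the \emph{level} $X(t)$ is obtained by reflecting $Y(t)$ at zero. The sets $\cS_+$, $\cS_0$ and $\cS_-$ contain the phases with positive, zero and negative rates. The following holds throughout.

\begin{assumption}\label{ass}
The generator $A$ is irreducible, and neither $\cS_+$ nor $\cS_-$ is empty.
\end{assumption}

We denote by $\xi$ the stationary vector of $A$ and by $\mu=\xi C\vone$ the drift, which may have any sign. Let $\tau_-=\inf\{t>0:Y(t)<0\}$ and, for $x\ge0$, $k\in\cS$ and $l\in\cS_-$,
\[
H_{kl}(x)=\mathbb P[\tau_-<\infty,\ \varphi(\tau_-)=l\mid Y(0)=x,\ \varphi(0)=k].
\]
The rows of $H(0)$ indexed by $\cS_+$ form the matrix $\Psi$ of \emph{first return probabilities}. If $T$ is the generator $A$ censored on $\cS_+\cup\cS_-$, then $\Psi$ is the minimal nonnegative solution of
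\[
C_+^{-1}(T_{+-}+T_{++}\Psi)+\Psi|C_-|^{-1}(T_{--}+T_{-+}\Psi)=0 .
\]
The matrix $U=|C_-|^{-1}(T_{--}+T_{-+}\Psi)$ is a generator if $\mu\le0$ and a nonsingular subgenerator if $\mu>0$, and
\begin{equation}\label{e:H}
H(x)=H(0)e^{Ux},\qquad AH(x)+CH'(x)=0;
\end{equation}
see \cite{Rogers,Asmussen}.

The existing perturbation theory for $\Psi$ is local. Guo and Higham \cite{GH} give normwise bounds, the null recurrent case included, and Xue, Xu and Li \cite{XXL} give entrywise bounds; their coefficients depend on the model. Aksamit, O'Reilly and Palmowski \cite{AOP} compute derivatives of stationary and transient quantities. Our starting point is the work of Dendievel and Latouche \cite{DL}, who let zero rates become nonzero in a positive recurrent model. They construct a substitute for $\Psi$ from two Riccati equations, which we read as the descriptions of the level on two different scales.

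Singular perturbations of queues have been analyzed under specific hypotheses. Altman, Avrachenkov and N\'u\~nez-Queija \cite{AAN} obtain series expansions under Lyapunov conditions on the unperturbed classes. Slowly changing environments are treated in \cite{LS,CMRW}, and Latouche and Nguyen \cite{LN} study a family of fluid models which tends to a Markov modulated Brownian motion. For finite chains, hierarchies with any number of scales are well understood \cite{FW,CWSC,BL}. To our knowledge, no estimate of the entries of $\Psi$ was available which is sharp, up to a constant, for all fluid models of a given size.

Our main result, Theorem \ref{t:main}, is such an estimate. We construct a substitute $\Psi^\flat$, without solving any Riccati equation, such that
\[
\kappa_n^{-1}\Psi^\flat\le\Psi\le\kappa_n\Psi^\flat
\]
entry by entry, where $\kappa_n$ depends on $n$ only. Thus we know, within a factor $\kappa_n^2$, the relative effect of a perturbation of any size on every entry common to the two models, however small that entry may be. The proof does not provide a value for $\kappa_n$.

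Several ingredients are borrowed. Phases are eliminated as in the algorithm of Grassmann, Taksar and Heyman \cite{GTH}. Switching diffusions are known limits of additive functionals of chains with two time scales \cite{YZ}. The use of Puiseux series for Markovian models goes back to Bewley and Kohlberg \cite{BK}.

We define the substitute in Section \ref{s:sub}. In Section \ref{s:fam} we show that a one-parameter family of models behaves, on each of finitely many scales, as a Markov modulated Brownian motion. In Section \ref{s:lim} we determine the limit of $\Psi$ along such a family and we prove the main theorem. Section \ref{s:stat} deals with the stationary distribution, and Section \ref{s:ex} contains three examples.

\section{A substitute for the first return probabilities}\label{s:sub}

\subsection{Elimination of the phases}

Let $B$ be a proper subset of $\cS$, let $R=\cS\setminus B$ and $N=(-A_{BB})^{-1}$. Define
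\begin{align*}
\alpha&=NA_{BR}, & Q&=A_{RR}+A_{RB}\alpha,\\
m&=c_R+A_{RB}Nc_B, & s&=A_{RB}NC_BNc_B,
\end{align*}
and $q_k=-Q_{kk}$. The matrix $Q$ is the generator censored on $R$. To interpret $m$ and $s$, we introduce
\[
\alpha(z)=(-A_{BB}-zC_B)^{-1}A_{BR},\qquad P(z)=A_{RR}+zC_R+A_{RB}\alpha(z),
\]
so that $P(z)$ is a Schur complement of $A+zC$. Let $\theta$ be the first entrance time of the phase in $R$, and $Y(0)=0$. For imaginary $z$ we have $\alpha_{kl}(z)=\mathbb E_k[e^{zY(\theta)};\varphi(\theta)=l]$. With $\nu_k=\sum_{i\in B}A_{ki}\mathbb P_i[Y(\theta)\in\cdot\,]$, it follows that
\begin{equation}\label{e:LK}
\begin{gathered}
(P(z)\vone)_k=c_kz+\int(e^{zu}-1)\,\nu_k(\dd u),\\
m_k=c_k+\int u\,\nu_k(\dd u),\qquad s_k=\frac12\int u^2\,\nu_k(\dd u).
\end{gathered}
\end{equation}
Thus $m_k$ and $2s_k$ are the drift and the variance of phase $k$, its excursions in $B$ included. If $R=\{k\}$, then $q_k=0$, $m_k=\mu/\xi_k$ and $s_k>0$. If $|R|\ge2$, then $q_k>0$ and we call
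\[
\ell_k=|m_k|/q_k+\sqrt{s_k/q_k}
\]
the \emph{range} of $k$.

We proceed in stages $t=0,\dots,n-1$. At stage $0$, the set $B$ is empty and $x_0=0$. To go from stage $t$ to stage $t+1$, we move to $B$ a phase $e\in R$ of smallest range, ties being broken by the index, and we put $x_{t+1}=\max(x_t,\ell_e)$. Finally, $x_n=\infty$. The phases of $\cS_0$ are eliminated first, with range zero.

The set $\cL$ of \emph{thresholds} consists of the positive numbers among $x_1,\dots,x_{n-1}$ and, for each stage $t$, of those ratios $s_k/|m_k|$ of that stage which lie in $(x_t,x_{t+1})$. For $y\in\cL\cup\{\infty\}$, we denote by $y^-$ its predecessor in $\cL\cup\{0\}$ and by $t(y)$ the stage $t$ such that $x_t<y\le x_{t+1}$. The quantities attached to $y$ are those of stage $t(y)$, and $R(y)$ is the set of remaining phases. We put
\[
w_k(y)=q_k+|m_k|/y+s_k/y^2 .
\]
Two properties follow from the construction, for $k\in R(y)$:
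\begin{gather}
q_k\le4\,(|m_k|/y+s_k/y^2),\label{e:q}\\
s_k/|m_k|\notin(y^-,y).\label{e:gap}
\end{gather}
Indeed, either $q_k=0$ or $\ell_k\ge x_{t+1}\ge y$, and $(y^-,y)$ is a subinterval of $(x_t,x_{t+1})$ which contains no threshold.

\subsection{The graph}

We say that a phase $k\in R(y)$ is \emph{rising} at $y$ if $m_k>s_k/y$, \emph{falling} if $m_k<-s_k/y$, and \emph{diffusive} otherwise. At the smallest threshold, the rising phases are those of $\cS_+$, the falling ones are those of $\cS_-$, and there is no other.

The vertices of the graph are the pairs $(k,y)$ with $k\in\cS$ and $y\in\cL\cup\{0,\infty\}$. There are three kinds of edges.
\begin{itemize}
\item \emph{Horizontal edges} $(k,y)\to(l,y)$, for $y\in\cL$, $l\in R(y)$ and $k\ne l$. Their weight is $p_{kl}=Q_{kl}/w_k(y)$ if $k\in R(y)$, and $p_{kl}=\alpha_{kl}$ otherwise.
\item \emph{Upward edges} $(k,y^-)\to(k,y)$, for $y\in\cL\cup\{\infty\}$. Their weight is $1$ if $k$ is rising at $y$, and $y^-/y$ if $k$ is diffusive at $y$.
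\item \emph{Downward edges} $(k,y)\to(k,y^-)$, for $y\in\cL$. Their weight is $1$ if $k$ is falling or diffusive at $y$.
\end{itemize}
All other weights are zero. The weight of a path is the product of the weights of its edges, and $W(v,v')$ is the largest weight of a path from $v$ to $v'$. As no weight exceeds $1$, it suffices to consider simple paths. We write $\infty$ for the vertex $(k,\infty)$, where $k$ is the phase which is never eliminated, and we define
\[
\Psi^\flat_{il}=W((i,0),(l,0)),\qquad \Psi^\flat_{i\infty}=W((i,0),\infty).
\]

\begin{theorem}\label{t:main}
For every $n$ there is a constant $\kappa_n$ such that, for every model with $n$ phases which satisfies Assumption \ref{ass}, and for all $i\in\cS_+$ and $l\in\cS_-$,
\[
\kappa_n^{-1}\Psi^\flat_{il}\le\Psi_{il}\le\kappa_n\Psi^\flat_{il},
\qquad
\kappa_n^{-1}\Psi^\flat_{i\infty}\le1-(\Psi\vone)_i\le\kappa_n\Psi^\flat_{i\infty}.
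\]
\end{theorem}

The proof is completed in Section \ref{s:orders}.

\begin{rem}
The vertex $(k,y)$ stands for phase $k$ at a level of order $y$. From there, the censored phase changes at rate $q_k$, and the level is doubled or halved at a rate of order $|m_k|/y+s_k/y^2$; this explains the horizontal weights. The weight $y^-/y$ is the probability that a Brownian motion started at $y^-$ reaches $y$ before $0$.
\end{rem}

\begin{rem}
There are $O(n^2)$ thresholds, $O(n^3)$ vertices and $O(n^4)$ edges. With Dijkstra's algorithm, $\Psi^\flat$ is obtained in $O(n^5)$ arithmetic operations, comparisons and square roots, whatever the data. If the model depends on a small parameter $\ve$ and each edge has a weight of order $\ve^{d}$ for some $d$, then the exponent of $\Psi_{il}$ is the length of a shortest path, with these numbers $d$ as lengths.
\end{rem}

\section{One-parameter perturbations}\label{s:fam}

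\subsection{Puiseux families}

A \emph{Puiseux function} is a function of $\ve$ given, for small $\ve>0$, by a convergent Laurent series in some root $\ve^{1/d}$, with finitely many negative powers. A \emph{Puiseux family} is a family of models $(A(\ve),C(\ve))$ whose entries are Puiseux functions and which satisfies Assumption \ref{ass} for small $\ve>0$. Nothing is required at $\ve=0$. All limits are taken as $\ve\to0$, and we usually omit the argument $\ve$.

We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $a/b\to0$. Two nonnegative Puiseux functions always satisfy $a\lesssim b$ or $b\ll a$.

We use three facts from real algebraic geometry \cite{BCR,vdD}. First, a property expressed by polynomial inequalities and quantifiers over the reals is semialgebraic. Secondly, the real Puiseux functions form a real closed field, so that a semialgebraic function of Puiseux functions is a Puiseux function. Thirdly, from nonempty sets which depend semialgebraically on $\ve$, one may select a point which depends semialgebraically on $\ve$.

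Along a Puiseux family, therefore, $\Psi$, the eigenvalues of $U$, the thresholds and the weights are Puiseux functions. The sets $\cS_\pm$, the order of elimination and the shape of the graph are constant for small $\ve$.

\begin{lemma}\label{l:transfer}
Let $\mathcal P(\kappa)$ be a semialgebraic property of a model with $n$ phases and of $\kappa>0$, which remains true when $\kappa$ increases. Suppose that every Puiseux family satisfies $\mathcal P(\kappa)$ for some constant $\kappa$ and all small $\ve$. Then there is one $\kappa$ such that all models with $n$ phases satisfy $\mathcal P(\kappa)$.
\end{lemma}

\begin{proof}
Otherwise, for every $\ve>0$ some model violates $\mathcal P(1/\ve)$. A semialgebraic selection of such models is a Puiseux family which contradicts the hypothesis.
\end{proof}

We now fix a Puiseux family. Let $y_1$ be the smallest threshold, and $y_{j+1}$ the smallest threshold such that $y_j\ll y_{j+1}$. This defines the \emph{scales} $y_1\ll\dots\ll y_J$. We put $y_{J+1}=\infty$ and $R_j=R(y_j)$.

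\subsection{The limit models}

Let $f_t(z)=\det(-A_{BB}-zC_B)$, where $B$ is the set of stage $t$, with $f_0=1$.

\begin{lemma}\label{l:cens}
Let $x$ be a positive Puiseux function and $t$ a stage such that $x_t\ll x$. With the quantities of stage $t$ and $z=\zeta/x$, we have, uniformly for bounded $\zeta\in\mathbb C$,
\begin{gather}
f_t(z)/f_t(0)\to1,\label{e:f}\\
\begin{gathered}
\alpha_{kl}(z)=\alpha_{kl}(1+o(1)),\qquad P_{kl}(z)=Q_{kl}(1+o(1))\quad(k\ne l),\\
P_{kk}(z)=-q_k+m_kz+s_kz^2+o(w_k(x)).
\end{gathered}\label{e:P}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that \eqref{e:f} holds at stage $t$ for every $x\gg x_t$, as it does for $t=0$. Let $\phi=\mathsf n/f_t$, where $\mathsf n$ is a polynomial of degree at most $n$, be such that $\phi(0)=1$ and $|\phi|\le1$ on the imaginary axis. Choose $x'$ with $x_t\ll x'\ll x$. The polynomial $\mathsf n(\zeta/x')/f_t(0)$ remains bounded on the segment $[-\mathrm i,\mathrm i]$, and so its coefficients remain bounded. Its constant term is $1$. Hence $\mathsf n(\zeta/x)/f_t(0)\to1$ and $\phi(\zeta/x)\to1$.

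This applies to the characteristic functions $\alpha_{kl}(z)/\alpha_{kl}$ and $P_{kl}(z)/Q_{kl}$. By \eqref{e:LK} and the inequality $|e^{\mathrm iu}-1-\mathrm iu|\le u^2/2$, it also applies to
\[
\bigl((P(z)\vone)_k-m_kz\bigr)/(s_kz^2).
\]
If $\alpha_{kl}$, $Q_{kl}$ or $s_k$ is zero, the corresponding numerator vanishes identically. We obtain \eqref{e:P}, the last estimate by subtracting the off-diagonal entries from the row sum.

Finally, $f_{t+1}=-f_tP_{ee}$, where $e$ is the next phase to be eliminated. If $x\gg x_{t+1}\ge\ell_e$, then $|m_e|/x+s_e/x^2\ll q_e$ and $-P_{ee}(z)/q_e\to1$. This is \eqref{e:f} at stage $t+1$.
\end{proof}

The lemma applies to $x=y_j$ and $t=t(y_j)$. With $w_k=w_k(y_j)$, it gives
\begin{equation}\label{e:Pbar}
\diag(w_k)^{-1}P(\zeta/y_j)\to\bar P(\zeta)=\bar Q+\diag(\bar m_k\zeta+\bar s_k\zeta^2),
\end{equation}
where
\[
\bar Q_{kl}=\lim\frac{Q_{kl}}{w_k},\qquad\bar m_k=\lim\frac{m_k}{y_jw_k},\qquad\bar s_k=\lim\frac{s_k}{y_j^2w_k}.
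\]
The $j$th \emph{limit model} is the Markov modulated Brownian motion on $R_j$ with generator $\bar Q$, drifts $\bar m_k$ and variances $2\bar s_k$. By \eqref{e:q}, $(\bar m_k,\bar s_k)\ne(0,0)$. By \eqref{e:gap}, a phase is rising at $y_j$ if $\bar s_k=0<\bar m_k$, falling if $\bar s_k=0>\bar m_k$, and diffusive if $\bar s_k>0$.

The generator $\bar Q$ may be reducible. A closed class with stationary vector $\pi$ has drift $\sum\pi_k\bar m_k$. In such a class, the level tends to $+\infty$ if the drift is positive. Otherwise its lower limit is $-\infty$, since the level moves in every phase.

\begin{lemma}\label{l:eig}
If $\lambda$ is a nonzero eigenvalue of $U$, there is $j\le J$ such that $y_j\lambda$ has a finite limit with negative real part.
\end{lemma}

\begin{proof}
By \eqref{e:H}, $\lambda$ is a zero of $\det(A+zC)=\pm f_t(z)\det P(z)$, at any stage $t$. Let $x=1/|\lambda|$. Suppose that $y^-\ll x\ll y$ for some $y\in\cL\cup\{\infty\}$, and take $t=t(y)$. By \eqref{e:q}, \eqref{e:gap} and \eqref{e:P}, the matrix $\diag(w_k(x))^{-1}P(\zeta/x)$ tends to a diagonal matrix with entries $\pm\zeta$ or $\zeta^2$. In view of \eqref{e:f}, there is then no zero of modulus $1/x$, a contradiction.

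Hence $x\asymp y_j$ for some $j$, and $\lim y_j\lambda$ is a nonzero root of $\det\bar P$. For imaginary $\zeta\ne0$, the matrix $\bar P(\zeta)$ is strictly diagonally dominant, so that this root is not imaginary. We conclude because $\mathrm{Re}\,\lambda\le0$.
\end{proof}

\subsection{From one scale to the next}

\begin{lemma}\label{l:next}
Let $1\le j\le J$.
\begin{enumerate}
\item[(a)] The set $R_{j+1}$ consists of one phase from each closed class of the $j$th limit model. That phase is rising, diffusive or falling at $y_{j+1}$ according as the drift of its class is positive, zero or negative.
\item[(b)] Let $k\in R_{j+1}$. There is a path from $(k,y_j)$ to $(k,y_{j+1})$ with weight $\asymp1$ if $k$ is rising at $y_{j+1}$, and with weight $\asymp y_j/y_{j+1}$ if $k$ is diffusive and $j<J$. If $k$ is not rising and $j<J$, there is a path from $(k,y_{j+1})$ to $(k,y_j)$ with weight $\asymp1$.
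\item[(c)] If $y\asymp y_j$, the weight of an edge $(k,y)\to(l,y)$ is $\lesssim$ the weight of some horizontal path from $(k,y_j)$ to $(l,y_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We consider the stages $\sigma$ from $t(y_j)$ to $t(y_{j+1})$, which all satisfy $x_\sigma\lesssim y_j$, and we mark their quantities with a superscript. Let $G$ be the set of phases of $R_j$ eliminated before stage $\sigma$, and let $w_k$ be as in \eqref{e:Pbar}. We show by induction that $\bar Q_{GG}$ is nonsingular, and that $\diag(w_k)^{-1}P^\sigma(\zeta/y_j)$ tends, uniformly near $\zeta=0$, to the Schur complement of $\bar P_{GG}(\zeta)$ in $\bar P(\zeta)$.

Assume this for $\sigma$. Then $Q^\sigma_{kl}/w_k$, $m^\sigma_k/(y_jw_k)$ and $s^\sigma_k/(y_j^2w_k)$ tend to the quantities $\bar Q^\sigma_{kl}$, $\bar m^\sigma_k$ and $\bar s^\sigma_k$ of the limit model censored on $R_j\setminus G$. Formula \eqref{e:LK} holds for that model, with $\bar m_kz+\bar s_kz^2$ instead of $c_kz$ and with $\bar s_k$ added to the last integral. Thus $\bar s^\sigma_k=0$ implies $\bar s_k=0$ and $\bar m^\sigma_k=\bar m_k\ne0$. We obtain
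\begin{equation}\label{e:nz}
(\bar m_k^\sigma,\bar s_k^\sigma)\ne(0,0),\qquad w_k^\sigma(y_j)\asymp w_k .
\end{equation}
If $\sigma<t(y_{j+1})$, the next phase $e$ to be eliminated has range $\lesssim y_j$, so that $q_e^\sigma\asymp w_e^\sigma(y_j)\asymp w_e$. The pivot has a nonzero limit at $\zeta=0$, and the claim follows for $\sigma+1$.

The same estimates show that the horizontal weights, evaluated at any level of order $y_j$, satisfy
\[
p^{\sigma+1}_{kl}\asymp p^\sigma_{kl}+p^\sigma_{ke}p^\sigma_{el}\quad(k\ne e),\qquad p^{\sigma+1}_{el}\asymp p^\sigma_{el}.
\]
This proves (c).

Let $\cK$ be a closed class of $\bar Q$ with stationary vector $\pi$, and let $R=R_j\setminus G$. Then $\cK\cap R$ is a nonempty closed class of $\bar Q^\sigma$. Since $\pi_G=\pi_R\bar Q_{RG}(-\bar Q_{GG})^{-1}$ and $\bar m^\sigma=\bar m_R+\bar Q_{RG}(-\bar Q_{GG})^{-1}\bar m_G$, we have
\begin{equation}\label{e:drift}
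\sum_{k\in\cK\cap R}\pi_k\bar m_k^\sigma=\sum_{k\in\cK}\pi_k\bar m_k .
\end{equation}

At the last stage $\sigma=t(y_{j+1})$, \eqref{e:q} and \eqref{e:nz} give $\bar Q^\sigma=0$. No phase of $R_{j+1}$ leads to another one under $\bar Q$, while every phase of $G$ leads to $R_{j+1}$. This is the first assertion of (a). If the class of $k\in R_{j+1}$ has nonzero drift, then by \eqref{e:drift} $m_k^\sigma$ has the same sign and $s_k^\sigma/|m_k^\sigma|\lesssim y_j$, so that $k$ is rising or falling accordingly. If the drift is zero, then $m_k^\sigma=0$ or $s_k^\sigma/|m_k^\sigma|\gg y_j$, and $k$ is diffusive by \eqref{e:gap}.

For (b), let $\cK$ be the class of $k$ and let $y\asymp y_j$ be a threshold, with $\sigma=t(y)$. The phases of $\cK\cap R(y)$ communicate through horizontal edges with weights $\asymp1$. If the drift of $\cK$ is at most zero, one of them has $\bar m^\sigma_l\le0$ by \eqref{e:drift}, and it is not rising at $y$ by \eqref{e:nz}. Likewise, one of them is not falling if the drift is at least zero. We may therefore cross all the thresholds of order $y_j$ without leaving $\cK$, with weight $\asymp1$, downwards in the first case and upwards in the second. It remains to add the edge between $y_{j+1}^-$ and $y_{j+1}$.
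\end{proof}

\subsection{Profiles of the passage probabilities}\label{s:prof}

Fix a vector $b\ge0$ indexed by $\cS_-$ and a number $b_\infty\ge0$, both independent of $\ve$, and let
\[
h(x)=H(x)b+b_\infty(\vone-H(x)\vone).
\]
This is a bounded nonnegative solution of $Ah+Ch'=0$. It is a sum of terms $x^re^{\lambda x}$ with Puiseux coefficients, where $\lambda$ is zero or an eigenvalue of $U$. Let $h^j$ be the sum of the terms with $|\lambda|\lesssim1/y_j$; it solves the same equation. By Lemma \ref{l:eig}, $h^1=h$. The function $h^{J+1}$ is the constant $h(\infty)$, which equals $b_\infty\vone$ if $\mu>0$.

Let $j\le J$. The Laplace transform of $u\mapsto h_k^j(y_ju)$ is a proper fraction $F_k(\zeta)=\mathsf n_k(\zeta)/\mathsf d(\zeta)$, where $\mathsf d$ is monic and its roots $y_j\lambda$ converge. We define the \emph{amplitude} $\eta^j_k$ as the largest modulus of a coefficient of $\mathsf n_k$. If it is not zero, inversion of the transform on a large circle shows that
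\[
g^j_k(u)=\lim h_k^j(y_ju)/\eta_k^j
\]
exists, locally uniformly in $u\in\mathbb C$, and is not identically zero. We call $g_k^j$ the \emph{profile}, and we put $g_k^j=0$ if $\eta_k^j=0$.

By Lemma \ref{l:eig}, for fixed $u>0$ the difference $(h-h^j)(y_ju)$ and its derivative are smaller than any power of $\ve$. Consequently $g_k^j\ge0$ on $[0,\infty)$, and $\eta_k^j\lesssim1$. By the same lemma, $g_k^j$ is the sum of a polynomial and of exponentially decreasing terms. Integrating on a small circle around $\zeta=0$, we see that its polynomial part is $\lim h_k^{j+1}(y_ju)/\eta_k^j$. In particular, the Taylor coefficients defined by $h_k^j(x)=\sum_ra^j_{k,r}x^r$ satisfy
\begin{equation}\label{e:taylor}
|a^j_{k,r}|\,y_j^r\lesssim\eta_k^j,\qquad|a^{j+1}_{k,r}|\,y_j^r\lesssim\eta_k^j .
\end{equation}

In the next two lemmas, $p_{kl}$ denotes the horizontal weights at $y_j$.

\begin{lemma}\label{l:prof}
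Let $1\le j\le J$.
\begin{enumerate}
\item[(a)] We have $p_{kl}\eta^j_l\lesssim\eta^j_k$ for every horizontal edge at $y_j$. If $k\notin R_j$, then $\eta_k^j\asymp\max_lp_{kl}\eta_l^j$.
\item[(b)] Let $k\in R_j$, let $\eta\gtrsim\eta_k^j$ be a positive Puiseux function, and $\gamma_k(u)=\lim h_k^j(y_ju)/\eta$. Then
\begin{equation}\label{e:ode}
\bar s_k\gamma_k''+\bar m_k\gamma_k'+\bar Q_{kk}\gamma_k+\sum_{l\in R_j\setminus\{k\}}\Bigl(\lim\frac{p_{kl}\eta_l^j}{\eta}\Bigr)g_l^j=0 .
\end{equation}
If $\bar Q_{kl}>0$, the term of index $l$ is $\bar Q_{kl}\gamma_l$.
\item[(c)] If $k$ is rising at $y_j$, then $\eta_k^j\asymp|a^j_{k,0}|$. If $k$ is diffusive at $y_j$, then $\eta_k^j\asymp|a^j_{k,0}|+|a^j_{k,1}|\,y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $(A+\zeta C/y_j)F(\zeta)$ does not depend on $\zeta$. We eliminate its components in $B=\cS\setminus R_j$. By \eqref{e:f}, the vectors
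\[
P(\zeta/y_j)F_{R_j}(\zeta)\qquad\text{and}\qquad F_B(\zeta)-\alpha(\zeta/y_j)F_{R_j}(\zeta)
\]
have no pole in any fixed disk, for small $\ve$. We multiply them by $e^{\zeta u}$, integrate on a large circle and use \eqref{e:P}. This gives
\[
\eta_k^j\bigl(\bar s_k(g_k^j)''+\bar m_k(g_k^j)'+\bar Q_{kk}g_k^j+o(1)\bigr)+\sum_{l\ne k}p_{kl}\eta_l^j\bigl(g_l^j+o(1)\bigr)=0
\]
for $k\in R_j$, and $\eta_k^j(g_k^j+o(1))=\sum_lp_{kl}\eta_l^j(g_l^j+o(1))$ for $k\in B$. The nonzero profiles are positive at all but isolated points of $(0,\infty)$, so that no cancellation occurs in the sums over $l$. Statements (a) and (b) follow.

For (c), we may assume that $\eta_k^j>0$. By \eqref{e:ode}, the profile $g=g_k^j$ satisfies $\bar s_kg''+\bar m_kg'+\bar Q_{kk}g\le0$ on $[0,\infty)$. Near zero, $g(u)\sim au^r$ with $a>0$. If $k$ is rising and $r\ge1$, or if $k$ is diffusive and $r\ge2$, the left-hand side is positive for small $u$. Hence $g(0)\ne0$ in the first case, and $(g(0),g'(0))\ne(0,0)$ in the second.
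\end{proof}

Start the $j$th limit model at level $u\ge0$ in phase $k$. Let $\Pi_j(u)_{kl}$ be the probability that it passes below zero and first does so in phase $l\in R_j$. Let $E_j(u)_{kl}$ be the probability that it never passes below zero and ends in the closed class of $l\in R_{j+1}$. The nonzero columns of $\Pi_j(u)$ belong to phases which are not rising at $y_j$. Those of $E_j(u)$ belong to phases which are rising at $y_{j+1}$.

\begin{lemma}\label{l:rep}
Let $Z\subset R_j$ be closed under $\bar Q$, and let $\eta$ be a positive Puiseux function. Assume that, for $k\in Z$,
\begin{enumerate}
\item[(i)] $\eta_k^j\lesssim\eta$;
\item[(ii)] $p_{kl}\eta_l^j\ll\eta$ whenever $p_{kl}\to0$;
\item[(iii)] $(y_j/y_{j+1})\,\eta_k^{j+1}\ll\eta$ if $j<J$ and $k\in R_{j+1}$ is diffusive at $y_{j+1}$.
\end{enumerate}
Then the functions $\gamma_k(u)=\lim h_k^j(y_ju)/\eta$, $k\in Z$, tend to $\gamma_k(\infty)=\lim h_k^{j+1}(0)/\eta$ as $u\to\infty$, and
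\begin{equation}\label{e:rep}
\gamma(u)=\Pi_j(u)\gamma(0)+E_j(u)\gamma(\infty)\qquad\text{on }Z.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:ode} and (ii), we have $\bar P(\dd/\dd u)\gamma=0$ on $Z$. The polynomial part of $\gamma$ solves the same system. Suppose that it has degree $r\ge1$, with leading coefficients $v_r$ and $v_{r-1}$. Then
\[
\bar Qv_r=0,\qquad\bar Qv_{r-1}+r\diag(\bar m_k)v_r=0 .
\]
By the first equation, $v_r$ is a nonzero constant on some closed class. By the second, that class has zero drift. Its member $k$ in $R_{j+1}$ is diffusive, and $|a^{j+1}_{k,r}|y_j^r\asymp\eta$. For $j=J$ this is impossible, as $h^{J+1}$ is constant. For $j<J$ it contradicts (iii), since $|a^{j+1}_{k,r}|y_j^r\lesssim(y_j/y_{j+1})^r\eta_k^{j+1}$ by \eqref{e:taylor}.

Thus $\gamma$ is bounded and has the stated limit, which is constant on each closed class. Evaluated along the limit model, and stopped at the first passage below zero, $\gamma$ is a bounded martingale. If that passage does not occur, the phase ends in a class with positive drift and the level tends to infinity. Optional stopping gives \eqref{e:rep}.
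\end{proof}

\section{Limits and orders of magnitude}\label{s:lim}

\subsection{The limit of the first return probabilities}

Write $\Pi_j=\Pi_j(0)$ and $E_j=E_j(0)$. Let $L_j$ be formed by the rows of $\lim_{u\to\infty}\Pi_j(u)$ indexed by $R_{j+1}$. This limit exists because the phase at the first passage is, as a function of the distance, a finite Markov chain in continuous time, possibly killed.

\begin{theorem}\label{t:limit}
For a Puiseux family, let $D_j$ be formed by the columns indexed by $\cS_-$ of
\[
\sum_{r=j}^{J}E_j\cdots E_{r-1}\,\Pi_r\,L_{r-1}\cdots L_1 ,
\]
where empty products are identity matrices, and let $D_{J+1}=0$. Then $\Psi(\ve)$ tends to the rows of $D_1$ indexed by $\cS_+$. Furthermore, for $j\le J$ and $u>0$, the rows of $H(y_ju)$ indexed by $R_j$ tend to $\Pi_j(u)D_j+E_j(u)D_{j+1}$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{l:rep} to each column of $H$, with $Z=R_j$ and $\eta=1$. Its hypotheses hold since all amplitudes are bounded. Let $M_j$ be the limit of the rows of $H^j(0)$ indexed by $R_j$. The rows of $H(y_ju)$ tend to $\Pi_j(u)M_j+E_j(u)M_{j+1}$, and \eqref{e:rep} at $u=0$ reads
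\[
M_j=\Pi_jM_j+E_jM_{j+1}.
\]
If $k\in R_{j+1}$ is not rising at $y_{j+1}$, then row $k$ of $E_j(u)$ is zero by Lemma \ref{l:next}(a). Letting $u\to\infty$, we find that $M_{j+1}$ and $L_jM_j$ have the same row $k$. The rows of $M_1$ indexed by $\cS_-$ form the identity matrix. By induction, $\Pi_jM_j$ consists of the columns of $\Pi_jL_{j-1}\cdots L_1$ indexed by $\cS_-$.

Finally, $E_J(u)M_{J+1}=0$: if $E_J(u)\ne0$, the last phase is rising at infinity, so that $\mu>0$ and $H(\infty)=0$. Backward induction gives $M_j=D_j$ for $j\le J$.
\end{proof}

\begin{rem}
The term of index $r$ in $D_1$ is the contribution of the excursions which escape from the first $r-1$ scales, turn back on scale $r$, and come down through the smaller scales again. Each factor $L_j$ refines the phase of return, from a closed class to one of its members.
\end{rem}

\subsection{Orders of magnitude}\label{s:orders}

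Theorem \ref{t:limit} does not give the size of the entries which tend to zero. We return to the function $h$ of Section \ref{s:prof} and define, for every vertex $v$,
\[
V(v)=\max\Bigl\{\max_{l\in\cS_-}W(v,(l,0))\,b_l,\ W(v,\infty)\,b_\infty\Bigr\}.
\]

\begin{proposition}\label{p:order}
For $k\in\cS$ and $j\le J$, we have $\eta_k^j\asymp V(k,y_j)$. Moreover, $V(k,y)\lesssim\eta_k^j$ for every threshold $y\asymp y_j$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} We give the value $\eta_k^j$ to the vertex $(k,y)$ if $y\asymp y_j$, the value $h_k(0)$ to $(k,0)$, and the value $b_\infty$ to $\infty$. Since $h_l(0)=b_l$ for $l\in\cS_-$, it suffices to show that, for each edge, the weight times the value of the head is $\lesssim$ the value of the tail.

For horizontal edges this follows from Lemmas \ref{l:prof}(a) and \ref{l:next}(c). For vertical edges between thresholds of the same order it is trivial. For the edges between $0$ and $y_1$ it follows from Lemma \ref{l:prof}(c) and \eqref{e:taylor}, as $a^1_{k,0}=h_k(0)$. The edge to $\infty$ exists only if $\mu>0$, and then $b_\infty=a^{J+1}_{k,0}\lesssim\eta_k^J$.

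There remain the edges between $y_{j+1}^-$ and $y_{j+1}$, for $1\le j<J$. By Lemma \ref{l:prof}(c) and \eqref{e:taylor}, a phase which is rising at $y_{j+1}$ satisfies $\eta_k^{j+1}\asymp|a_{k,0}^{j+1}|\lesssim\eta_k^j$, and a diffusive one satisfies
\[
(y_j/y_{j+1})\,\eta_k^{j+1}\lesssim|a^{j+1}_{k,0}|+|a^{j+1}_{k,1}|\,y_j\lesssim\eta_k^j .
\]
This settles the upward edges.

For a downward edge, the class $\cK$ of $k$ in the $j$th limit model has drift at most zero. We may assume that $\eta=\eta_k^j$ is positive. By Lemma \ref{l:prof}(a), $\eta_l^j\asymp\eta$ for all $l\in\cK$, and so there is $u_0>0$ where all the $\gamma_l$, $l\in\cK$, are positive. By \eqref{e:ode}, $\bar P(\dd/\dd u)\gamma\le0$ on $\cK$, so that $\gamma$ is a nonnegative supermartingale along the limit model until level $u_0$ is reached. From any $u>u_0$ this happens almost surely, whence $\gamma_k(u)\ge\min_{l\in\cK}\gamma_l(u_0)>0$. The polynomial part of $\gamma_k$ is therefore not zero. For some $r$,
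\[
\eta_k^j\asymp|a^{j+1}_{k,r}|\,y_j^r\le|a^{j+1}_{k,r}|\,y_{j+1}^r\lesssim\eta_k^{j+1},
\]
as required.

\emph{Upper bound.} By Lemma \ref{l:prof}(a), it is enough to treat the vertices $(k,y_j)$ with $k\in R_j$. Call such a vertex \emph{bad} if $V(k,y_j)\ll\eta_k^j$. Suppose that there are bad vertices, let $\eta$ be the largest of their amplitudes, and define
\[
Z_j=\{k\in R_j:V(k,y_j)\ll\eta\}.
\]
We check that Lemma \ref{l:rep} applies to every $Z_j$. A path with weight $\omega$ from $v$ to $v'$ gives $\omega V(v')\le V(v)$. Hence $Z_j$ is closed under $\bar Q$. Condition (i) holds, for otherwise there would be a bad vertex with an amplitude larger than $\eta$.

Consider next a path with weight $\omega\to0$, from $(k,y_j)$ with $k\in Z_j$, to a vertex $(l,y_r)$ with $l\in R_r$. If the latter is bad, then $\omega\eta_l^r\le\omega\eta\ll\eta$. If it is not, then
\[
\omega\eta_l^r\lesssim\omega V(l,y_r)\le V(k,y_j)\ll\eta .
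\]
This gives (ii) and, with Lemma \ref{l:next}(b), it gives (iii). Let $\gamma^j$ be the resulting function on $Z_j$. We show that all the $\gamma^j$ vanish.

First, $\gamma^j_k(0)=0$ if $k\in Z_j$ is not rising at $y_j$. For $j=1$, this is because $h_k(0)=b_k\le V(k,y_1)\ll\eta$. Assume it for some $j<J$, and let $k\in Z_{j+1}$ be not rising at $y_{j+1}$. By Lemma \ref{l:next}, $k\in Z_j$ and row $k$ of $E_j(u)$ is zero. Then \eqref{e:rep} gives $\gamma_k^j\equiv0$, and $\gamma_k^{j+1}(0)=\gamma_k^j(\infty)=0$.

Equation \eqref{e:rep} now reduces to $\gamma^j(u)=E_j(u)\gamma^j(\infty)$. The right-hand side involves only phases $k\in Z_j\cap R_{j+1}$ which are rising at $y_{j+1}$, and for these $V(k,y_{j+1})\ll\eta$ by Lemma \ref{l:next}(b). If $j=J$, we get $\gamma_k^J(\infty)=\lim b_\infty/\eta=0$. If $j<J$, we get $k\in Z_{j+1}$ and $\gamma_k^j(\infty)=\gamma_k^{j+1}(0)$. By backward induction, $\gamma^j\equiv0$ for all $j$.

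However, the bad vertex with amplitude $\eta$ belongs to some $Z_j$, and its profile is not zero. This contradiction ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The two pairs of inequalities are semialgebraic properties of the model and of the constant. By Lemma \ref{l:transfer}, it suffices to prove them along a Puiseux family. A phase $i\in\cS_+$ is rising at $y_1$, and the only edge out of $(i,0)$ goes to $(i,y_1)$ with weight $1$. By Lemma \ref{l:prof}(c) and Proposition \ref{p:order},
\[
h_i(0)\asymp\eta_i^1\asymp V(i,y_1)=V(i,0).
\]
We first take for $b$ the $l$th unit vector, with $b_\infty=0$, and then $b=0$ with $b_\infty=1$.
\end{proof}

\section{Consequences for the stationary distribution}\label{s:stat}

Assume that $\mu<0$, and let $(X,\varphi)$ have the stationary distribution. The \emph{dual model} has generator $\diag(\xi)^{-1}A^{\mathsf T}\diag(\xi)$ and rate matrix $-C$; its drift is positive. We mark its quantities with a star. By time reversal \cite{Asmussen,Rogers},
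\begin{equation}\label{e:dual}
\mathbb P[X>x\mid\varphi=k]=(H^*(x)\vone)_k,\qquad x\ge0 .
\end{equation}
For $y\in\cL^*$, let $V_k(y)=\max_{l\in\cS_+}W^*((k,y),(l,0))$.

\begin{theorem}\label{t:stat}
For every $n$ there is a constant $\kappa$ such that, for every model with $n$ phases which satisfies Assumption \ref{ass} and has negative drift,
\[
\kappa^{-1}\sum_{y\in\cL^*}V_k(y)\,e^{-\kappa x/y}\ \le\ \mathbb P[X>x\mid\varphi=k]\ \le\ \kappa\sum_{y\in\cL^*}V_k(y)\,e^{-x/(\kappa y)}
\]
for all $x\ge0$ and $k\in\cS$. Furthermore, for $k\in\cS_-$,
\[
\kappa^{-1}W^*((k,0),\infty)\le\mathbb P[X=0\mid\varphi=k]\le\kappa\,W^*((k,0),\infty).
\]
\end{theorem}

\begin{proof}
The second statement follows from \eqref{e:dual} and Theorem \ref{t:main}. For the first, we work in the dual model, drop the stars, and take $h=H\vone$. The inequalities are not semialgebraic, and we replace each of them by a semialgebraic property which implies it.

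For the upper bound, the property is that $h_k(x)=\sum_{y\in\cL}\phi_y(x/y)$, where the Laplace transform of $\phi_y$ is a proper fraction of the following form. Its denominator is monic, of degree at most $n$, with roots in $\{|\zeta|\le\kappa,\ \mathrm{Re}\,\zeta\le-1/\kappa\}$. The coefficients of its numerator are at most $\kappa V_k(y)$ in modulus.

Along a Puiseux family, we take $\phi_{y_j}(u)=(h_k^j-h_k^{j+1})(y_ju)$, and $\phi_y=0$ for the other thresholds. These functions add up to $h_k$ because $h^{J+1}=0$. The poles are as required by Lemma \ref{l:eig}. The numerators are $O(\eta_k^j)$, as the poles of $F_k$ which tend to zero stay away from the others, and $\eta_k^j\asymp V_k(y_j)$ by Proposition \ref{p:order}. By Lemma \ref{l:transfer}, the property holds for all models with one $\kappa$. Inversion on a fixed contour in $\{\mathrm{Re}\,\zeta\le-1/(2\kappa)\}$ gives $|\phi_y(u)|\le\kappa'V_k(y)e^{-u/(2\kappa)}$, where $\kappa'$ depends on $n$ only.

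For the lower bound, the property is that, for every $k$ and $y$, there is a vector $v$ such that
\[
0\le v\le\vone,\qquad Uv\ge-(\kappa/y)v,\qquad(H(0)v)_k\ge V_k(y)/\kappa .
\]
It implies that $e^{Ux}\vone\ge e^{Ux}v\ge e^{-\kappa x/y}v$, and so $h_k(x)\ge\kappa^{-1}V_k(y)e^{-\kappa x/y}$. This is sufficient, since the number of thresholds is bounded in terms of $n$.

Along a Puiseux family, let $y\asymp y_j$. By Lemma \ref{l:prof}(a) and irreducibility, the amplitudes $\eta_l^j$ are either all zero or all positive. In the first case $V_k(y)=0$, and we take $v=0$. In the second, we take $v=e^{Uy_j}\vone$, so that $v_l=h_l(y_j)$ and $(Uv)_l=h_l'(y_j)$. The profiles are analytic, nonnegative, nonincreasing and not identically zero; hence they are positive at $u=1$. It follows that $y_j|h_l'(y_j)|\lesssim\eta_l^j\asymp h_l(y_j)$, and that $(H(0)v)_k=h_k(y_j)\gtrsim V_k(y)$ by Proposition \ref{p:order}. Lemma \ref{l:transfer} completes the proof.
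\end{proof}

\begin{rem}
By integration, $\mathbb E[X^r\mid\varphi=k]$ is equal to $\max_yV_k(y)y^r$ up to a factor which depends only on $n$ and on $r>0$. The masses at zero in $\cS_0$ are obtained by multiplying those in $\cS_-$ by the nonnegative matrix $A_{-0}(-A_{00})^{-1}$, and so they are also known within the factor $\kappa$. For a Puiseux family, Theorem \ref{t:limit} applied to the dual model gives the exact limit of $\mathbb P[X>y_j^*u\mid\varphi=k]$ for $k\in R_j^*$ and $u>0$.
\end{rem}

\section{Illustration}\label{s:ex}

\paragraph{Case 1. Zero rates become nonzero.}
As in \cite{DL}, take a positive recurrent model with some zero rates, keep $A$ fixed, and replace $C$ by $C+\ve\tilde C$, with $\tilde c_k\ne0$ whenever $c_k=0$. There are two scales, $y_1\asymp\ve$ and $y_2\asymp1$. Up to changes of time and of unit, the limit models are as follows. In the first, the phases with $c_k\ne0$ are absorbing, while the others keep their transitions and have rates $\tilde c_k$. The second is the unperturbed model, censored on its phases with nonzero rates. Theorem \ref{t:limit} gives the limit $\Pi_1+E_1\Pi_2L_1$. We recover the substitute of \cite{DL}, with one Riccati equation for each scale.

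\paragraph{Case 2. Two small parameters.}
Let $C=\diag(1,-1,-1)$ and
\[
A=\begin{bmatrix}-1+\delta&1-\delta&0\\1&-1-\ve&\ve\\0&\ve&-\ve\end{bmatrix},
\]
with $\ve>0$ and $|\delta|$ small. One of the phases $1$ and $2$ is eliminated at a threshold of order $1$. The other is left with $q\asymp\ve$, $s\asymp1$ and $m=\delta+O(\ve+\delta^2)$. Phase $3$ is falling. A heaviest path from $(1,0)$ to $(3,0)$ climbs, moves to phase $3$ and comes down, with the following orders of magnitude.
\begin{center}
\begin{tabular}{c|ccc|c}
Regime&Highest level&Weight of the climb&Weight of the move&$\Psi^\flat_{13}$\\
\hline
$\delta\ge\sqrt\ve$&$\delta/\ve$&$\delta$&$1$&$\delta$\\
$|\delta|\le\sqrt\ve$&$1/\sqrt\ve$&$\sqrt\ve$&$1$&$\sqrt\ve$\\
$\delta\le-\sqrt\ve$&$1/|\delta|$&$|\delta|$&$\ve/\delta^2$&$\ve/|\delta|$
\end{tabular}
\end{center}
Here the Riccati equation may be solved, and
\[
\Psi_{13}=\tfrac12\Bigl(\delta-2\ve+\sqrt{(\delta-2\ve)^2+4\ve}\Bigr),
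\]
in agreement with the three lines. The drift of the whole model stays close to $-1/3$. The changes of regime come from the drift of the pair $\{1,2\}$, which the elimination brings to light.

\paragraph{Case 3. A limit which depends on a second order term.}
Let $C=\diag(1,1,-1,-1)$. The transitions $2\to3$ and $3\to2$ have rate $1$, and the transitions $1\to2$, $3\to4$ and $4\to1$ have rates $\ve$, $a\ve^2$ and $\ve^3$, with $a>0$. The scales are of orders $1$ and $1/\ve$. On the second one, measured in units of $1/\ve$, phase $1$ raises the level by an exponential amount $u$ with mean $1$. The pair $\{2,3\}$ then acts as a Brownian phase without drift, which reaches zero before it moves to phase $4$ with probability $e^{-u\sqrt a}$. The matrix $L_1$ sends that Brownian phase to phase $3$. By Theorem \ref{t:limit},
\[
\Psi_{13}\to\frac1{1+\sqrt a},\qquad\Psi_{14}\to\frac{\sqrt a}{1+\sqrt a}.
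\]
The limit of $\Psi$ is therefore not determined by $A(0)$ and $A'(0)$.

\end{document}
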